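# ON THE UNIQUENESS OF S-FUNCTIONALS IN HIGH DIMENSIONS WITHOUT SYMMETRY OR UNIMODALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known uniqueness theorems for S-functionals of location and scatter restrict the shape of the density. We show that in high dimensions no such restriction is needed. Fix a smooth loss with positive slope at the relevant level, such as the biweight. If the components are i.i.d., have finite variance and satisfy the usual existence condition on atoms, then the S-functional is unique in all sufficiently large dimensions. The marginal law may be skewed, multimodal or discrete, and finite variance cannot be weakened to finiteness of all lower moments.

This follows from a theorem for dependent components, which assumes concentration of quadratic forms, uniform integrability and a bound on the mass of thin slabs. We also prove high-dimensional uniqueness of the MVE- and MCD-functionals for independent components with smooth densities, eight moments and moment bounds on their scores. Finally, in each dimension $p\ge2$, the losses $1-e^{-\lambda s}$ are the only ones whose S-functional of scatter is diagonal at every absolutely continuous distribution with independent components.

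*Key words and phrases.* High dimension, independent components, minimum covariance determinant, minimum volume ellipsoid, MM-estimates, robustness, S-estimates.

## 1. Introduction and summary

The S-functionals, the minimum volume ellipsoid (MVE) and the minimum covariance determinant (MCD) are global solutions of nonconvex problems. The large sample theory of the corresponding estimates starts from the assumption that the solution is unique [Davies (1987), Lopuhaä (1989), Cator and Lopuhaä (2012)].

Davies (1987) verified this assumption for S-functionals at unimodal elliptical distributions. Tatsuoka and Tyler (2000) extended it to a class which includes many distributions with i.i.d. components. The marginal density $f$ must then be symmetric and unimodal, with $\log f(e^t)$ concave. They expected that little more could be true for all losses and scales at once, and recent work still relies on their theorem [Lopuhaä (2025)]. Related results in convex geometry also assume symmetry and convexity [Artstein-Avidan and Katzin (2018), Cordero-Erausquin and Rotem (2023)].

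This paper shows that dimension can take the place of all such assumptions. Consider i.i.d. components whose common law is a finite mixture of normals. The joint density may be skewed and have exponentially many modes. Nevertheless the biweight S-functional, the MVE and the MCD are each unique once the dimension $p$ is large.

Definitions are given in Section 2. Section 3.1 treats smooth losses, under conditions which allow dependence and require no density. These conditions pass to the empirical distribution when $n/p\to\infty$ and the sample covariance matrix is consistent in operator norm. We thereby obtain uniqueness and operator norm consistency of the S- and MM-estimates in that regime. Section 3.2 treats the MVE and the MCD, for independent components satisfying smoothness and moment conditions.

Rocke (1996) observed that the weights of an S-estimate become nearly constant in high dimensions. High-dimensional approximations are also known for monotone M-estimates [Dümbgen (1998), Couillet, Pascal and Silverstein (2014)], where uniqueness is available in advance. For a bounded loss, one must first exclude all distant competitors among $p(p+3)/2$ parameters and then rule out ties among the nearby ones.

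Section 4 begins with results for fixed $p$. Independent component analysis needs scatter functionals which are diagonal at independent components. The usual robust functionals lose this property under skewness, and the standard remedy is to apply them to pairwise differences [Oja, Sirkiä and Eriksson (2006), Nordhausen and Tyler (2015)]. We show that exactly one family of S-functionals needs no such remedy. For this family the problem reduces to univariate ones, which lets us study marginals with infinite variance. Section 5 contains some comments. Proofs are in the Appendix.

## 2. The functionals

### 2.1. Definitions

Let $X$ have distribution $F$ on $\mathbb R^p$ and fix $0<\varepsilon<1$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**CONDITION 2.1.** The loss $\rho$ is nondecreasing on $[0,\infty)$, with $\rho(0)=\rho(0+)=0$ and $\rho(\infty)=1$.

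An *S-functional* is a pair $(\mu,V)$, with $V$ positive definite, which minimizes $\det V$ subject to
$$E\rho\{(X-\mu)'V^{-1}(X-\mu)\}\le\varepsilon. \tag{1}$$
A zero–one loss gives the MVE. The usual condition for existence is that every hyperplane have probability less than $1-\varepsilon$. In particular, solutions exist when $F$ is absolutely continuous [Kent and Tyler (1996), Theorem 3.1].

An *M-functional with auxiliary scale* $\sigma>0$ is a pair $(\mu,\sigma^2\Gamma)$ such that $(\mu,\Gamma)$ minimizes
$$L=E\rho\{(X-\mu)'\Gamma^{-1}(X-\mu)/\sigma^2\}\quad\text{subject to }\det\Gamma=1. \tag{2}$$
By Theorem 2.1 of Tatsuoka and Tyler (2000), every S-functional is of this form, with $\sigma^{2p}=\det V$. An *MM-functional* solves (2) for a second loss $\rho_1$, using the scale of the S-functional.

An *MCD-functional* is the mean and covariance of $X$ under a weight $0\le w\le1$ with $Ew(X)=1-\varepsilon$, where $w$ minimizes the determinant of that covariance.

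These problems are affine equivariant, so the uniqueness results below carry over to all nonsingular affine images of $X$. We call $X$ *standardized* if $EX=0$ and $EXX'=I$.

### 2.2. Joining two solutions

We use the parametrization
$$A=\Gamma^{-1/2},\qquad b=A\mu,\qquad Y=AX-b,\qquad Q=|Y|^2.$$
For standardized $X$ we have $EQ=\|A\|_F^2+|b|^2$.

Given two distinct pairs with $\det A_0=\det A_1=1$, put
$$H=A_1-A_0,\quad h=b_1-b_0,\quad (A_t,b_t)=(A_0+tH,\ b_0+th),\quad N^2=\|H\|_F^2+|h|^2. \tag{3}$$
Dots denote derivatives in $t$, so that
$$\dot Q=2(A_tX-b_t)'(HX-h),\qquad \ddot Q=2|HX-h|^2,\qquad \dot Q^2\le2Q\ddot Q. \tag{4}$$
Since $\log\det$ is concave, $\det A_t\ge1$ on $[0,1]$. Dividing $(A_t,b_t)$ by $(\det A_t)^{1/p}$ restores the constraint and does not increase $Q$. Hence *no point of a segment joining two solutions can do better than its endpoints.* This device is familiar from the uniqueness proof for the smallest ellipsoid containing a convex body.

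## 3. Uniqueness in high dimensions

### 3.1. Smooth losses

**CONDITION 3.1.** The loss satisfies Condition 2.1 and is twice continuously differentiable. The functions $u(s)=\rho'(s)$ and $su'(s)$ are bounded.

Examples are the biweight $1-(1-s)_+^3$ and the Welsch loss $1-e^{-s/2}$.

Consider standardized vectors $X=X^{(p)}$ in $\mathbb R^p$, with $p\to\infty$ along any sequence. Let $\mathcal L_p$ be the set of real affine functions $\ell$ with $E\ell(X)^2=1$.

**CONDITION 3.2.**

(a) $\sup E|X'MX-\operatorname{tr}M|=o(p)$, where the supremum is over symmetric $M$ with $\|M\|\le1$.

(b) The variables $\ell(X)^2$, for all $p$ and all $\ell\in\mathcal L_p$, are uniformly integrable.

Part (a) is the standard hypothesis for the Marchenko–Pastur law with dependent entries [Yaskov (2016)]. The largest mass of a thin slab is measured by
$$\alpha=\lim_{\eta\downarrow0}\ \limsup_{p\to\infty}\ \sup_{\ell\in\mathcal L_p}P\{|\ell(X)|\le\eta\}.$$

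**THEOREM 3.1.** *Assume Conditions 3.1 and 3.2, and let $s_0>0$ satisfy $u(s_0)>0$ and $\rho(s_0)<1-\alpha$.*

(a) *If $p/\sigma_p^2\to s_0$, then for all large $p$ problem (2) with scale $\sigma_p$ has exactly one solution. It satisfies $|\mu|\to0$ and $\|\Gamma-I\|\to0$.*

(b) *If $\varepsilon=\rho(s_0)$, then for all large $p$ there is exactly one S-functional, and*
$$|\mu|\to0,\qquad \|(s_0/p)V-I\|\to0. \tag{5}$$
*The same holds for the MM-functional, provided $\rho_1$ satisfies Condition 3.1, $\rho_1'(s_0)>0$ and $\rho_1(s_0)<1-\alpha$.*

For independent components the hypotheses reduce to conditions on the marginals, which may depend on both the coordinate and $p$.

**LEMMA 3.1.** *Let the components of the standardized vectors $X$ be independent, with uniformly integrable squares. Then Condition 3.2 holds, and*
$$\alpha\le\lim_{\eta\downarrow0}\ \sup_{p,i,a}P(|X_i-a|\le\eta).$$

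For a single marginal law, this bound is the mass of its largest atom.

**COROLLARY 3.1.** *Let $\rho$ satisfy Condition 3.1, with $\rho(s_0)=\varepsilon$ and $u(s_0)>0$. Let $G$ be any law on $\mathbb R$ with finite variance and no atom of mass $1-\varepsilon$ or more. Then the S-functional at $G^{\otimes p}$ is unique for all large $p$.*

The condition on atoms is exactly the hyperplane condition of Section 2.1. Because Theorem 3.1 requires no density, it also applies to samples.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1(b), take $n$ independent copies of $X$, with $n/p\to\infty$. Suppose that the sample covariance matrix $\hat\Sigma$ satisfies $\|\hat\Sigma-I\|\to0$ in probability. Then the S-estimate and the MM-estimate are unique with probability tending to one, and they satisfy (5) in probability.*

The assumption on $\hat\Sigma$ holds, for example, for i.i.d. components from a fixed law with finite fourth moment [Bai and Yin (1993)].

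### 3.2. The MVE and the MCD

These functionals use weights which jump from one to zero inside the thin shell where $X$ concentrates. The weights are therefore far from constant, and the proof of Theorem 3.1 does not apply. We need to control the distribution on the boundary of the ellipsoid.

**CONDITION 3.3.** The vector $X$ is standardized and has independent components. Their densities $f_i$ are positive, twice continuously differentiable and bounded by $K$. With $\zeta_i(x)=xf_i'(x)/f_i(x)$,
$$E\big[X_i^8+\zeta_i(X_i)^4+\{X_i\zeta_i'(X_i)\}^2\big]\le K.$$

After standardization, this holds for some $K$ for any finite normal mixture, any $t$-distribution on more than eight degrees of freedom, and any bounded variable plus independent normal noise.

**THEOREM 3.3.** *There is $p_0(K,\varepsilon)$ such that, for $p\ge p_0(K,\varepsilon)$, the MVE-functional and the MCD-functional are each unique at every distribution satisfying Condition 3.3.*

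## 4. Independent components and the Welsch loss

### 4.1. The independence property

Theorem 3.2 of Tatsuoka and Tyler (2000) gives a diagonal scatter matrix when the density is symmetric and strictly unimodal in each coordinate. The next theorem identifies the losses for which independence alone suffices.

**THEOREM 4.1.** (a) *Let $\rho(s)=1-e^{-\lambda s}$ with $\lambda>0$. If $X$ consists of independent, absolutely continuous blocks, then for every auxiliary scale every solution $\Gamma$ of (2) is block diagonal. In particular, so is every S-functional of scatter.*

(b) *Conversely, fix $p\ge2$ and $\varepsilon$, and let $\rho$ satisfy Condition 2.1. Suppose that at every absolutely continuous distribution with independent components, some S-functional has diagonal scatter. Then $\rho(s)=1-e^{-\lambda s}$ for some $\lambda>0$.*

Gaussian weights have been used for prewhitening in independent component analysis [Chen et al. (2013)]. It is elementary that such a weight, with diagonal $V$, preserves independence. Part (a) is a statement about the global optimum. Its proof adapts the triangular decomposition in Lemma 3.4 of Tatsuoka and Tyler (2000). Part (b) rests on Maxwell's characterization of the normal law.

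Now take $\rho(s)=1-e^{-s/2}$, and define $\gamma=-\log(1-\varepsilon)$ and
$$k_i(m,t)=E\exp\{-(X_i-m)^2e^{-2t}/2\},\qquad g_i(t)=-\log\max_m k_i(m,t).$$
For diagonal $V$ the expectation of $1-\rho$ in (1) factorizes, which gives the following description.

**COROLLARY 4.1.** *For independent, absolutely continuous components, the Welsch S-functionals are exactly the pairs $(\mu,\operatorname{diag}(e^{2t_i}))$ such that*
$$(t_1,\dots,t_p)\ \text{ minimizes }\ \sum t_i\quad\text{subject to}\quad\sum g_i(t_i)\le\gamma, \tag{6}$$
*and each $\mu_i$ maximizes $k_i(\cdot,t_i)$.*

### 4.2. Infinite variance

**THEOREM 4.2.** *Consider the Welsch S-functional at $G^{\otimes p}$.*

(a) *If $G$ is absolutely continuous and $P(|X_1|>x)$ is regularly varying with index $-a$, where $0<a<2$, then the functional is unique for all large $p$.*

(b) *There is a $G$ with a symmetric, strictly unimodal density and finite moments of every order below two for which the functional is not unique for infinitely many $p$.*

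Part (a) covers tails of Cauchy type, with arbitrary skewness and any number of modes. Part (b) shows that the order of the moment in Corollary 3.1 cannot be lowered.

## 5. Some comments

Tatsuoka and Tyler (2000) point out that multiple solutions can be useful because they reveal clusters. Theorem 3.1 shows a limit to this use of smooth losses. Under its conditions, the functional approaches the mean and a multiple of the covariance matrix, even when individual coordinates are strongly clustered.

Our results do not contain theirs, which hold in every dimension for their class of distributions. We have not computed how large $p$ must be, and Theorems 3.1–3.3 say nothing about a given small dimension. The loss in Theorem 3.1 is fixed as $p$ grows. This allows the usual retuning of an S-functional, which only rescales $V$, but it excludes losses whose shape changes with $p$, such as those of Rocke (1996). We do not know whether Condition 3.3 can be weakened to a bounded density and finite variance.

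## APPENDIX

Below, $C$ and $c$ are positive constants which do not depend on $p$. In the proofs for Section 3, $p$ is taken large.

**PROOF OF LEMMA 3.1.** If $\|M\|\le1$, the off-diagonal part of $X'MX$ has variance at most $2p$. Truncating $X_i^2$ at a fixed large level shows that $E|\sum M_{ii}(X_i^2-1)|=o(p)$, uniformly in $M$. This proves Condition 3.2(a).

Write $\ell=v'X+a$, with $|v|^2+a^2=1$. Split each $X_i$ into a centered bounded part and a centered remainder with uniformly small variance. Then $\ell$ is the sum of a variable with bounded fourth moment and one with small variance. This proves Condition 3.2(b).

Finally, take sequences $\ell\in\mathcal L_p$ and $\eta\to0$, and pass to subsequences. If $\max|v_i|$ stays away from zero, conditioning on the other coordinates gives the stated bound. If $\max|v_i|\to0$, Lindeberg's theorem gives a limit law $N(a,1-a^2)$, which has no atom at zero. □

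**LEMMA A.1.** *Let $Q$ range over the nonzero functions $|AX-b|^2$, with $A$ any matrix. Then*
$$\lim_{\eta\downarrow0}\ \limsup_p\ \sup_QP(Q\le\eta EQ)\le\alpha.$$

**PROOF.** Assume $EQ=1$. Put $\Sigma=EYY'$, and let $\xi$ be an independent standard normal vector. Since $\operatorname{tr}\Sigma=1$, we have $Ee^{-t\xi'\Sigma\xi}\le(2t)^{-1/2}$. Taking $t=1/(2\delta)$ gives $P(\xi'\Sigma\xi\le\delta)\le\sqrt{e\delta}$. Also $P\{(\xi'Y)^2>Q/\delta\}\le\delta$.

Outside these two events, $Q\le\delta^4$ implies $(\xi'Y)^2\le\delta^2\xi'\Sigma\xi$. Conditioning on $\xi$, we obtain
$$P(Q\le\delta^4)\le\sup_{\ell\in\mathcal L_p}P(|\ell|\le\delta)+\delta+\sqrt{e\delta}.\qquad\square$$

**PROOF OF THEOREM 3.1.**

*Step 1: a global lower bound.* Fix $\theta<1-\alpha$. Choose $\alpha'>\alpha$ and $R$ with $(1-\alpha')\rho(R)>\theta$. By Lemma A.1, there is $\eta>0$ such that $P(Q\le\eta EQ)\le\alpha'$ for all $Q$. Therefore
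$$L\le\theta\quad\text{implies}\quad EQ\le R\sigma^2/\eta. \tag{7}$$

Consider any sequence with $\det A=1$ and $EQ=O(p)$. Let $B=A^2$ have eigenvalues $\lambda_i$. Form $\tilde B$ by replacing them with $\tilde\lambda_i=\min(\lambda_i,T)$, and put $\tilde Q=(X-\mu)'\tilde B(X-\mu)\le Q$. Since $\sum\log\lambda_i=0$,
$$\operatorname{tr}\tilde B\ge\sum(1+\log\tilde\lambda_i)=p-\sum_{\lambda_i>T}\log(\lambda_i/T)\ge p-\operatorname{tr}B/T.$$
For fixed $T$, Condition 3.2(a) gives $X'\tilde BX=\operatorname{tr}\tilde B+o_P(p)$. Also $\operatorname{Var}(\mu'\tilde BX)\le T|b|^2=O(p)$. Taking $T$ large, we conclude that
$$P\{Q\ge(1-\delta)p\}\to1\quad\text{for every }\delta>0. \tag{8}$$

Suppose $p/\sigma^2\to s>0$, with $\rho(s)<1-\alpha$. At $(A,b)=(I,0)$ we have $L\to\rho(s)$. By (7), the minimization may be restricted to a compact set on which $EQ=O(p)$. Thus a minimum exists, and (8) gives $\min L\to\rho(s)$.

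When $\varepsilon=\rho(s_0)$, apply this with $s$ slightly below and slightly above $s_0$. The infimum of the scales for which (1) is feasible then satisfies $p/\sigma^2\to s_0$. It is attained, by (7) and compactness. Hence (b) follows from (a).

*Step 2: all minimizers are near $(I,0)$.* Take any sequence of minimizers in (a), and put $D=Q/\sigma^2$. We have (8), $E\rho(D)\to\rho(s_0)$, and $\rho(s)>\rho(s_0)$ for $s>s_0$. Together these give $D\to s_0$ in probability.

The weights $u(D)$ are therefore bounded and converge in probability to $u(s_0)>0$. By Condition 3.2(b),
$$\sup_{\ell\in\mathcal L_p}|E\{u(D)\ell^2\}-u(s_0)|\to0.$$
So the weighted mean of $X$ tends to $0$ in norm, and the weighted covariance tends to $I$ in operator norm. The stationarity equations for (2) say that this mean is $\mu$ and this covariance is proportional to $\Gamma$. Since $\det\Gamma=1$, it follows that $\|A-I\|\to0$ and $|b|\to0$.

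*Step 3: there are no ties.* Suppose that two minimizers exist for infinitely many $p$, and join them as in (3). Take any sequence $t=t_p\in[0,1]$. By Step 2, $\|A_t-I\|\to0$ and $|b_t|\to0$, so again $D\to s_0$ in probability. With $M=A_tH+HA_t$,
$$\dot Q=X'MX+O_P(N),\qquad\|M\|_F=O(N).$$
Rolle's theorem, applied to $\log\det A_t$, gives a point $\tau$ with $\operatorname{tr}(A_\tau^{-1}H)=0$. Hence
$$|\operatorname{tr}M|\le2\sqrt p\,\|A_t-A_\tau^{-1}\|\,N=o(\sqrt pN).$$

Split $M$ according to whether its eigenvalues exceed $TN/\sqrt p$ in absolute value. The absolute values of the large eigenvalues sum to at most $C\sqrt pN/T$. Condition 3.2(a) applies to the remaining part. Letting $p\to\infty$ and then $T\to\infty$ gives $E|X'MX-\operatorname{tr}M|=o(\sqrt pN)$. Thus $\dot Q=o_P(\sqrt pN)$.

Now
$$\sigma^2\ddot L=E\{u(D)\ddot Q\}+E\{u'(D)\dot Q^2/\sigma^2\}.$$
By (4) and Condition 3.1, both integrands are bounded in absolute value by $C\ddot Q$, which also justifies the differentiation. The variable $\ddot Q/(2N^2)$ is a convex combination of squares of elements of $\mathcal L_p$. It therefore has mean one and is uniformly integrable. The second integrand is $o_P(N^2)$, and so $\sigma^2\ddot L/N^2\to2u(s_0)>0$.

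Since $t_p$ was arbitrary, $L$ is strictly convex on the segment for large $p$. This contradicts Section 2.2. □

**PROOF OF THEOREM 3.2.** Write $E_n$ for the sample average. Condition 3.2(a) with $M=I$ gives $E[|X|^2+p;\ |X|^2>2p]=o(p)$. Apply symmetrization and the contraction principle [Ledoux and Talagrand (1991)] to the observations with $|X|^2\le2p$. For these $\|XX'-I\|_F\le3p$, while $\|M\|_F\le\sqrt p$. Hence
$$E\sup_{\|M\|\le1}E_n|X'MX-\operatorname{tr}M|\le o(p)+Cp\sqrt{p/n}=o(p).$$

Slabs form a Vapnik–Chervonenkis class of dimension $O(p)$, so their empirical probabilities converge uniformly. Consequently $E_n\min(\ell^2,T)-E\min(\ell^2,T)\to0$ uniformly on $\mathcal L_p$, for each $T$. The same is true of $E_n\ell^2-1$, because $\|\hat\Sigma-I\|\to0$ and $E|\bar X|^2=p/n$. By subtraction it is true of $E_n(\ell^2-T)_+-E(\ell^2-T)_+$.

Every subsequence has a further subsequence along which all these convergences in probability hold almost surely. Standardizing the sample leaves the class of affine functions unchanged. It changes $X'MX$ by $o(p)$ in empirical mean absolute value, uniformly over $\|M\|\le1$. The standardized empirical distributions therefore satisfy Condition 3.2, with slab constant at most $\alpha$. Theorem 3.1 and affine equivariance finish the proof. □

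**PROOF OF THEOREM 3.3.** It suffices to treat an arbitrary sequence of distributions satisfying Condition 3.3 with $p\to\infty$. By Lemma 3.1, $\alpha=0$. Lemma A.1 then gives
$$E(wQ)\ge cEQ \tag{9}$$
for every $Q=|AX-b|^2$ and every weight $0\le w\le1$ with $Ew=1-\varepsilon$.

For a quadratic $q(x)=x'Mx+v'x+a$ with $M$ symmetric, put $[q]=\|M\|_F+|v|+|Eq|$. Whittle's (1960) inequalities for linear and quadratic forms in independent variables with bounded eighth moments give
$$(Eq^4)^{1/4}\le C[q]. \tag{10}$$

An MVE is a set $\{Q\le r\}$ of probability $1-\varepsilon$, with $\det A=1$ and $r$ minimal.

For the MCD, fix $w$. The minimum of $E(wQ)$ subject to $\det A=1$ is $(1-\varepsilon)p$ times the $p$th root of the weighted covariance determinant. It is attained only when $\mu$ is the weighted mean and $\Gamma$ is proportional to the weighted covariance. The MCD problem is thus to minimize $\Lambda=\min_wE(wQ)$ over $(A,b)$. The optimal $w$ is the indicator of $\{Q\le r\}$, where $r$ is the $(1-\varepsilon)$-quantile of $Q$.

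Both problems have solutions, by (9) and compactness.

*Step 1: localization.* Compare a solution of either problem with $(I,0)$. Chebyshev's inequality shows that its indicator weight satisfies
$$E(wQ)\le(1-\varepsilon)p+C\sqrt p.$$
By (9), $EQ=O(p)$. Define $\tilde Q$ as in the proof of Theorem 3.1, now with $T=6+2\log\|B\|=O(\log p)$. The numbers $\delta_i=\tilde\lambda_i-1-\log\lambda_i$ are nonnegative, and $\delta_i\ge\tilde\lambda_i/2$ whenever $\tilde\lambda_i\ge6$. Put
$$\Delta=E\tilde Q-p=\sum\delta_i+\mu'\tilde B\mu.$$
By (10), $\operatorname{Var}\tilde Q\le C(p+T\Delta)$. Applying the Cauchy–Schwarz inequality to $\tilde Q-E\tilde Q$, and (9) to $Q-\tilde Q$, we find
$$(1-\varepsilon)\Delta+cE(Q-\tilde Q)\le C\sqrt p+C\sqrt{T\Delta}.$$
It follows that
$$\|A\|_F^2+|b|^2\le p+C\sqrt p. \tag{11}$$

Inequality (11) and $\det A\ge1$ persist along any segment joining two solutions. Together they imply $\sum(\lambda_i-1-\log\lambda_i)+|b|^2\le C\sqrt p$. Hence $|b|^2$ and $\|B\|$ are $O(\sqrt p)$, and $\operatorname{tr}B^2=O(p)$. By (10),
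$$E(Q-p)^2=O(p). \tag{12}$$
In particular the $(1-\varepsilon)$-quantile of $Q$ is $p+O(\sqrt p)$. The estimates in Steps 2 and 3 are uniform along the segment and over $|r-p|\le C\sqrt p$.

*Step 2: upper bounds on the boundary.* Let $\phi_g(r)$ be the density at $r$ of the signed measure $E[g(X);\,Q\in dr]$. We estimate it by integration by parts, as in the Malliavin calculus. Put
$$\partial=\sum x_i\frac{\partial}{\partial x_i},\qquad S=\sum\{1+\zeta_i(X_i)\},\qquad W=\partial Q=2Q+2b'Y.$$
The summands of $S$ are centered, since $\int(xf_i)'\,dx=0$. Condition 3.3 gives $ES^4=O(p^2)$ and $E(\partial S)^2=O(p^2)$. On the shell $p/2\le Q\le2p$ we have $W\ge p/2$. Since $\partial Y=Y+b$, each of $W$, $\partial W$ and $\partial^2W$ is $O(p)$ there.

For compactly supported $C^1$ functions $\psi$, we have $E(\partial\psi)=-E(S\psi)$. Suppose $\psi$ is supported in the shell, and apply this identity to $\psi/W$ times a test function of $Q$. The result is
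$$\phi_\psi'=\phi_{\mathcal D\psi},\qquad\text{where }\mathcal D\psi=\partial(\psi/W)+S\psi/W. \tag{13}$$
Thus $|\phi_\psi|\le E|\mathcal D\psi|$ and, for smooth $\psi$, $|\phi_\psi'|\le E|\mathcal D^2\psi|$. Take $\psi=\chi(Q/p)g$, where $\chi$ is a fixed smooth function supported in $[1/2,2]$ and equal to one near $1$. Then
$$|\phi_g(r)|\le Cp^{-1}E\{(1+|S|)|g|+|\partial g|\}, \tag{14}$$
$$|\phi_g'(r)|\le Cp^{-2}E\{(1+S^2+|\partial S|)|g|+(1+|S|)|\partial g|+|\partial^2g|\}.$$
For a quadratic $q$, the $L^4$ norms of $\partial q$ and $\partial^2q$ are at most $C\sqrt p\,[q]$. Hölder's inequality now gives
$$\phi_{q^2}(r)\le C[q]^2/\sqrt p,\qquad|\phi_{q^2}'(r)|\le C[q]^2/p. \tag{15}$$

*Step 3: lower bounds on the boundary.* We first claim that $\phi_1(r)\ge c/\sqrt p$. Otherwise $\sqrt p\,\phi_1(r)\to0$ along some sequence. Put $Z=(Q-r)/\sqrt p$ and $m_p(y)=P(|Z|\le y)$. Integrating (13) with $\psi=\chi(Q/p)$ gives, uniformly for bounded $y>0$,
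$$m_p'(y)\le CE\big[|S|/\sqrt p;\ |Z|\le y\big]+o(1).$$
Along a subsequence, $S/\sqrt p$ has a centered normal limit, possibly degenerate, by Lyapunov's theorem. Its fourth moments are bounded. Splitting the expectation at $|S|/\sqrt p=R$, for fixed $R\ge1$, gives
$$m_p'(y)\le CRm_p(y)+Ce^{-cR^2}+o(1).$$
Gronwall's inequality yields $\limsup m_p(y)\le Cy\,e^{CRy-cR^2}$. Letting $R\to\infty$ shows that $m_p(y)\to0$ for every $y$. This contradicts (12) and proves the claim.

Next let $\ell\in\mathcal L_p$ and $g=\chi_0(\ell/\eta)$, with $0<\eta<1$. Here $0\le\chi_0\le1$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Since $|\partial\ell|\le|\ell|+1$, (14) gives
$$\phi_g(r)\le Cp^{-1/2}P(|\ell|\le2\eta)^{1/2}+C/(\eta p).$$
As $\alpha=0$, this is at most $\phi_1(r)/2$ for a small fixed $\eta$. Using $\ell^2\ge\eta^2(1-g)$, we conclude that for every affine $\ell$,
$$\phi_{\ell^2}(r)\ge cE\ell^2/\sqrt p. \tag{16}$$

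*Step 4: solutions have bounded coefficients.* An MVE maximizes $P(Q\le r)$ subject to $\det A=1$. Differentiating along $Y\mapsto e^{tM}Y$, for symmetric $M$ with zero trace, gives $\phi_{Y'MY}(r)=0$. Hence $\phi_{(v'Y)^2}(r)=r\phi_1(r)/p$ for every unit vector $v$. By (15) and (16), $E(v'Y)^2\le C$.

For the MCD, $E\{w(v'Y)^2\}=\Lambda/p\le1$, and (9) gives the same bound.

Since $E(v'Y)^2=|Av|^2+(v'b)^2$, both $\|A\|$ and $|b|$ are bounded at all solutions. They are then bounded along a segment (3) joining two solutions, and so
$$[\dot Q-E\dot Q]\le CN. \tag{17}$$

*Step 5: the MVE.* On such a segment put $\Pi(t)=P(Q\le r)$, where $r$ is the common optimal value. This function is twice continuously differentiable, because the density is, and
$$\dot\Pi=-\phi_{\dot Q}(r),\qquad\ddot\Pi=-\phi_{\ddot Q}(r)+\phi_{\dot Q^2}'(r).$$
By Section 2.2, $\Pi(t)\le\Pi(0)=\Pi(1)$. So $\Pi$ has an interior minimum, at which $\dot\Pi=0$ and $\ddot\Pi\ge0$. At that point
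$$|E\dot Q|\,\phi_1=|\phi_{\dot Q-E\dot Q}|\le\{\phi_1\,\phi_{(\dot Q-E\dot Q)^2}\}^{1/2}.$$
With (15)–(17) this gives $[\dot Q]\le CN$. Applying (16) to each coordinate of $HX-h$, and (15) to $\dot Q$, we obtain
$$\ddot\Pi\le-cN^2/\sqrt p+CN^2/p<0,$$
a contradiction.

*Step 6: the MCD.* Now the quantile $r$ depends on $t$, with $\dot r=\phi_{\dot Q}/\phi_1$. We have $\dot\Lambda=E(w\dot Q)$, and therefore
$$\ddot\Lambda=E(w\ddot Q)-\phi_{\dot Q^2}+\phi_{\dot Q}^2/\phi_1\ \ge\ E(w\ddot Q)-\phi_{(\dot Q-E\dot Q)^2}.$$
By (9), (15) and (17), the right side is at least $cN^2-CN^2/\sqrt p>0$. Thus $\Lambda$ is strictly convex on the segment, which contradicts Section 2.2. □

**PROOF OF THEOREM 4.1(a).** It suffices to treat two blocks, since each block can be paired with all the others together. Write $d^2(x;\mu,V)=(x-\mu)'V^{-1}(x-\mu)$. For $V=\sigma^2\Gamma$, put $R=V_{21}V_{11}^{-1}$ and $U=V_{22}-RV_{12}$. Then $\det V=\det V_{11}\det U$, and
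$$d^2(x;\mu,V)=d^2(x_1;\mu_1,V_{11})+d^2(x_2;\mu_2+R(x_1-\mu_1),U).$$
The function $k(m)=E\exp\{-\lambda d^2(X_2;m,U)\}$ is positive, real analytic and vanishes at infinity. Let $m^*$ maximize it. By independence,
$$1-L=E\big[e^{-\lambda d^2(X_1;\mu_1,V_{11})}\,k\{\mu_2+R(X_1-\mu_1)\}\big]\le k(m^*)\,Ee^{-\lambda d^2(X_1;\mu_1,V_{11})}.$$
The upper bound is attained by the location $(\mu_1,m^*)$ and the scatter $\operatorname{diag}(V_{11},U)$, which has the same determinant as $V$.

At a solution, therefore, $k\{\mu_2+R(x_1-\mu_1)\}=k(m^*)$ on a set of positive Lebesgue measure. By analyticity this holds for all $x_1$. Since $k$ vanishes at infinity, $R=0$. □

**PROOF OF THEOREM 4.1(b).** Let $\omega_s$ be surface measure on $\{|z|^2=s\}$, and put $\nu=\int(2\sqrt s)^{-1}\omega_s\,\rho(ds)$. For smooth $\rho$ this is the measure $\rho'(|z|^2)\,dz$.

Let $(\mu,V)$ be an S-functional, and suppose that $Z=V^{-1/2}(X-\mu)$ has a density $f$ in the Schwartz class. Differentiate (2) along volume-preserving affine maps, placing the derivative on $f$, and apply the divergence theorem outside each sphere. This gives
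$$\int z_jf\,d\nu=0,\qquad\int z_1z_2f\,d\nu=0. \tag{18}$$

At a spherical normal law the S-functional is unique [Tatsuoka and Tyler (2000), Theorem 4.2]. Choose a centered univariate normal density $\varphi$ for which the solution at $\varphi^{\otimes p}$ is $(0,I)$. Let $P^*$ be the probability measure proportional to $\varphi^{\otimes p}\nu$. It is spherical and has no atom at the origin, so $P^*(Z_1=0)=0$.

Take even functions $h_1,h_2\in C_c^\infty(\mathbb R\setminus\{0\})$ with $E^*h_j(Z_j)=0$, and put $a_j(z)=h_j(z)\varphi(z)/z$. These functions are odd. For small $t$, consider the product law with marginal densities $\varphi+ta_1,\ \varphi+ta_2,\ \varphi,\dots,\varphi$. Choose a solution $(\mu,V)$ for it with $V$ diagonal.

We first check that $(\mu,V)\to(0,I)$ as $t\to0$. The left side of (1) converges uniformly in the parameters. The pair $(0,(1+\delta)I)$ is strictly feasible at $t=0$, so $\limsup\det V\le1$. Feasibility also forces a fixed dilate of the ellipsoid of $(\mu,V)$ to have normal probability bounded away from zero. These two facts confine the solutions to a compact set. Every limit point is a solution at $t=0$, which proves the convergence.

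The marginal densities of $Z$ therefore tend to $\varphi$ in the Schwartz topology. For $j=1,2$, the odd part of the $j$th marginal is
$$t\{a_j+o(1)\}+\mu_j\{\varphi'+o(1)\}.$$
Only this part contributes to the first equation of (18). Since $E^*h_j(Z_j)=0$ and $z\varphi'(z)<0$ for $z\ne0$, that equation reads $o(t)-\mu_j\{c+o(1)\}=0$. Hence $\mu_j=o(t)$. Dividing the second equation by $t^2$ now gives
$$E^*\{h_1(Z_1)h_2(Z_2)\}=0.$$

The admissible $h_j$ are dense among the even, mean zero functions in $L^2$ of the marginal of $P^*$. So $|Z_1|$ and $|Z_2|$ are independent under $P^*$. By invariance under sign changes, so are $Z_1$ and $Z_2$.

The characteristic function of $P^*$ has the form $\Psi(|\xi|^2)$, and independence gives $\Psi(s+s')=\Psi(s)\Psi(s')$. Thus $P^*$ is normal. It follows that $\rho(ds)=Ce^{-\lambda s}ds$, and $\rho(\infty)=1$ forces $C=\lambda>0$. □

**PROOF OF THEOREM 4.2.** Drop the index $i$. The function $g$ is continuous and decreases strictly from $\infty$ to $0$. Define $t_p$ by $g(t_p)=\gamma/p$, so that $t_p\to\infty$.

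(a) Write $m=ye^t$ and $P_t=P(|X_1|>e^t)$. As $t\to\infty$, the function $k(ye^t,t)$ and its first two derivatives in $y$ converge uniformly to those of $e^{-y^2/2}$. For large $t$ the maximizer $y$ is therefore unique and smooth in $t$, and
$$|y|\le CE\min(|X_1|e^{-t},1)=o(P_t^{1/2}).$$
For the last bound, use a moment of order strictly between $a/2$ and $\min(a,1)$.

Put $z=X_1e^{-t}-y$ and $M_j=E(z^je^{-z^2/2})$, so that $M_0\to1$ and $M_1=0$. By Taylor's formula and the preceding bound, replacing $y$ by zero changes $M_2$, $M_3$ and $M_4$ by $o(P_t)$. Karamata's theorem then gives $M_3=O(P_t)$ and
$$M_j\sim I_jP_t,\qquad I_j=a\int_0^\infty x^{j-a-1}e^{-x^2/2}\,dx,\qquad j=2,4.$$
Here $I_4=(2-a)I_2$. Implicit differentiation of the maximum $M_0=e^{-g}$ yields
$$M_0'=M_2,\qquad M_0''=M_4-2M_2+M_3^2/(M_0-M_2).$$
Hence $g'\sim-I_2P_t$ and $g''\sim aI_2P_t$. In particular $g$ is strictly convex on some interval $[t_*,\infty)$.

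The feasible coordinates in (6) are bounded below, because they satisfy $g(t_i)\le\gamma$. Since $tP_t\to0$, the tangent to $g$ at $t_p$ tends to zero uniformly on bounded sets. For large $p$, it therefore lies strictly below $g$ at every feasible value other than $t_p$. Summing over the coordinates gives
$$\gamma\ge\sum g(t_i)\ge\gamma+g'(t_p)\sum(t_i-t_p).$$
So $\sum t_i\ge pt_p$, with equality only if all coordinates equal $t_p$. Corollary 4.1 gives uniqueness.

(b) Let $G=\sum_{j\ge1}\pi_jN(0,\tau_j^2)$, with $\tau_j=e^{j^3}$ and $\pi_j$ proportional to $e^{j^2}\tau_j^{-2}$. Its density is symmetric and strictly unimodal, and its moments of order below two are finite. The maximizing location is zero, and
$$1-e^{-g(t)}=\sum_j\pi_j\,\kappa(t-\log\tau_j),\qquad\kappa(y)=1-(1+e^{-2y})^{-1/2}.$$
We have $\kappa(y)\le\min(1,e^{-2y})$. Both $\tau_j^{-2}\sum_{i<j}\pi_i\tau_i^2$ and $\sum_{i>j}\pi_i$ are $o(\pi_j)$. Hence $g(\log\tau_j+y)/\pi_j\to\kappa(y)$ locally uniformly.

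With $x=e^{-2y}$, we have $\kappa''(y)=x(2-x)(1+x)^{-5/2}$, so $\kappa$ is strictly concave on $[-3,-1]$. Let $p$ be the integer part of $\gamma/\{\pi_j\kappa(-2)\}$. Then $t_p-\log\tau_j\to-2$, and for large $j$,
$$g(t_p-1)+g(t_p+1)<2g(t_p).$$
Moving two coordinates from $t_p$ to $t_p\pm1$ preserves their sum and makes the constraint in (6) slack. So no constant vector solves (6). Permuting the coordinates of any solution therefore produces a different one. □
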